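# LOWER ITERATION BOUNDS FOR KERNEL-BASED INTERIOR-POINT METHODS FOR $P_*(\kappa)$-LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesaja and Roos showed that the iteration bounds of kernel-based interior-point methods carry over from linear optimization to $P_*(\kappa)$-linear complementarity problems at the price of a factor $1+2\kappa$, which enters through their default step size. We ask whether a better step size can remove this factor. We construct explicit problems with perfectly centered starting points, in dimensions $n$ that are at least polylogarithmic in $(1+\kappa)/\varepsilon$. On them the small-update method needs $\Omega((1+\kappa)\sqrt n\log\frac n\varepsilon)$ iterations for every eligible kernel function and every descent rule, including exact line search. This matches the upper bound. For large-update methods with Armijo steps, kernel functions with quadratic growth term, and $\kappa$ above a constant, we prove a lower bound that matches the known upper bounds for seven standard kernel functions up to logarithmic factors. In particular, for a constant $\kappa$ the logarithmic large-update method with Armijo steps can need $\Omega(n)$ iterations where the small-update method needs $O(\sqrt n\log n)$.

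**Key words.** linear complementarity problem, $P_*(\kappa)$-matrix, interior-point method, kernel functions, line search, lower bounds

**AMS subject classifications.** 90C33, 90C51, 90C60

## 1. Introduction

The linear complementarity problem (LCP) with data $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$ asks for vectors $x,s$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0,$$
where $xs$ is the componentwise product. Following Kojima et al. [6], we call $M$ a $P_*(\kappa)$-matrix if
$$x^TMx\ge-4\kappa\sum_{i:\,x_i(Mx)_i>0}x_i(Mx)_i\qquad\text{for all }x\in\mathbf R^n.$$
The least such $\kappa\ge0$ is the *handicap* of $M$.

Peng, Roos, and Terlaky [10] and Bai, El Ghami, and Roos [3] developed interior-point methods (IPMs) in which a univariate *kernel function* defines both the search direction and the proximity measure. Lesaja and Roos [7] analyzed these methods for $P_*(\kappa)$-LCPs and the whole class of eligible kernel functions. Their small-update bound is $O((1+2\kappa)\sqrt n\log\frac n\varepsilon)$. Their large-update bounds range from $O((1+2\kappa)n\log\frac n\varepsilon)$, for the logarithmic kernel function, down to $O((1+2\kappa)\sqrt n\log n\log\frac n\varepsilon)$.

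They trace the common factor $1+2\kappa$ to the default step size, which is that of linear optimization divided by $1+2\kappa$ [7, Remark 5.8]. There are reasons to suspect that this is too cautious. Their bound on the scaled search directions grows only by the factor $\sqrt{1+2\kappa}$. Moreover, Ma, Végh, and Vladu [8] recently gave a different Newton-based IPM that halves the duality gap in $O(n^{9/8}\sqrt{1+\kappa})$ iterations. This leads to our question: *does the factor $1+2\kappa$ belong to the default step size, or to the method itself?*

The lower bounds that we know of concern linear optimization. Todd and Ye [12] showed that a class of long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations. Deza, Nematollahi, and Terlaky [4] used redundant Klee–Minty cubes to force $\sqrt n$ iterations up to logarithmic factors. Allamigeon et al. [2] obtained exponential bounds with data of exponential bit length. The last two results count the turns of the central path. In view of [8], such a count cannot give a bound of order $\kappa$ for large $\kappa$. We need an argument showing that each turn costs many steps.

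The goal of this paper is to give such an argument. Let $m=\Theta(\log((1+\kappa)n/\varepsilon))$ be as in (3.1) below. We prove the following for one explicit family of $P_*(\kappa)$-LCPs, started on the central path.

* For every eligible kernel function, every $\kappa\ge0$, and all large $n\ge2m$, the small-update method needs $\Omega((1+\kappa)\sqrt n\log\frac n\varepsilon)$ iterations, whatever descent steps it takes (Theorem 5.4).
* For eligible kernel functions with quadratic growth term, $\kappa$ above a constant, and $n$ at least a constant multiple of $m^3$, the large-update method with Armijo steps needs
$$\Omega\left((1+\kappa)\frac{\sqrt{n/m}}{\rho\big(\tfrac12\sqrt{n/m}\big)}\log\frac n\varepsilon\right)$$
iterations (Theorem 6.2). Here $\rho$ is the inverse function of $-\frac12\psi'$ on $(0,1]$. For the first seven kernel functions of [7], this is their upper bound up to logarithmic factors.

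The second result also bears on the "irony of IPMs" [11], the fact that logarithmic large-update methods have worse bounds than small-update methods. For these problems and step size rules, the worse bound reflects the actual behavior of the method. As far as we know, neither a lower bound linear in $\kappa$ nor such a separation has been proved for methods that choose their steps by line search. Methods with other search directions, such as that of Ai and Zhang [1], are not covered.

Our problems contain the triangular matrix that Murty [9] used for pivoting methods. It is driven by many identical variables, which play a role similar to that of the redundant constraints in [4]. The new ingredient is an estimate of the duality gap of the Murty block. Each step removes from this gap an amount proportional to the *square* of its length, and the kernel function can restore the gap only at a limited rate. The steps must therefore be short on average.

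The paper is organized as follows. Section 2 recalls the method and section 3 defines the problems. Section 4 analyzes one inner iteration. Sections 5 and 6 treat small- and large-update methods, and section 7 applies the results to specific kernel functions. Section 8 concludes.

Throughout, operations on vectors are componentwise, $\mathbf e$ is the all-ones vector, $\|\cdot\|$ is the 2-norm, and $[a]^+=\max\{a,0\}$. A subscript $+$ marks a value after a step. We assume $0<\varepsilon\le1$ and put $L=\log(n/\varepsilon)$.

## 2. The generic IPM and its step sizes

A three times differentiable function $\psi:(0,\infty)\to[0,\infty)$ is an *eligible kernel function* [3, 7] if $\psi(1)=\psi'(1)=0$, $\psi''>0$, $\psi(t)\to\infty$ as $t\downarrow0$ and as $t\to\infty$, and
$$t\psi''(t)+\psi'(t)>0\qquad(t<1).\tag{2.1}$$
Eligibility also requires three further inequalities [7, (22b)–(22d)], which our lower bounds do not use. Condition (2.1) holds trivially for $t\ge1$. Hence $t\psi'(t)$ is increasing, that is, $\psi(t)$ is a convex function of $\log t$.

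For a strictly feasible pair $(x,s)$ and $\mu>0$, let
$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad p=-\nabla\Psi(v).$$
The search direction is the solution of
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu vp.\tag{2.2}$$
Figure 1 shows the method of [7] with the step size left open. We call it the *Algorithm* and denote its total number of inner iterations by $N$. If it does not terminate, then $N=\infty$.

```
Input: threshold τ, update parameter θ, accuracy ε,
       a strictly feasible (x,s) with xs = e;  μ := 1.
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                    (inner iteration)
        solve (2.2)
        choose α in (0,1] with x + αΔx > 0 and s + αΔs > 0
        x := x + αΔx;  s := s + αΔs
```
FIG. 1. *The Algorithm.*

A step is a *descent step* if $\Psi(v_+)\le\Psi(v)$. The derivative of $\Psi(v_+)$ at $\alpha=0$ is $-\frac12\|p\|^2$. Accordingly, for $\sigma\in(0,1)$ we call a step a *$\sigma$-Armijo step* if
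$$\Psi(v_+)\le\Psi(v)-\tfrac\sigma2\,\alpha\|p\|^2.\tag{2.3}$$
The default step of [7] satisfies (2.3) with $\sigma=\frac12$ [7, Lemma 5.10]. The steps of the backtracking, Goldstein, and Wolfe rules also satisfy (2.3). We place no restriction on how the steps are found; they may be chosen with full knowledge of the problem.

By (2.2) and the arithmetic-geometric mean inequality,
$$v_+^2=v^2+\alpha vp+\frac{\alpha^2}{\mu}\Delta x\Delta s,\qquad \Delta x\Delta s\le\frac\mu4p^2,\qquad v_+\le v+\frac\alpha2p.\tag{2.4}$$

## 3. A family of $P_*(\kappa)$-LCPs

Given $n$, $\kappa\ge0$, and $\varepsilon$, put
$$K=\sqrt{1+4\kappa},\qquad m=\Big\lceil5\log_2\frac{Kn}\varepsilon\Big\rceil,\qquad b_j=Kn\,2^{-(j-1)/2}\quad(j\ge1).\tag{3.1}$$
Assume $n\ge2m$. The problem $\mathrm{LCP}(n,\kappa,\varepsilon)$ is defined by
$$s_j=x_j+2\sum_{i<j}x_i+\xi-\sum_{i=2}^jb_i\quad(j\le m),\qquad s_i=x_i\quad(i>m),\tag{3.2}$$
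where $\xi$ stands for the linear form
$$\xi=\frac{2K}{\sqrt{n-m}}\sum_{i>m}x_i.$$
We call the first $m$ coordinates the *chain* and the remaining ones the *driver*.

**LEMMA 3.1.** *The matrix $M$ of (3.2) has handicap $\kappa$.*

*Proof.* With $X=\sum_{j\le m}x_j$, the Cauchy–Schwarz inequality gives
$$x^TMx=\sum_{i>m}x_i^2+X^2+\xi X\ge\sum_{i>m}x_i^2-\frac{\xi^2}4\ge-4\kappa\sum_{i>m}x_i^2.$$
Since $x_i(Mx)_i=x_i^2$ for $i>m$, we have $M\in P_*(\kappa)$. The defining inequality is an equality when $x_i=1$ for $i>m$, $x_1=-\xi/2$, and all other entries vanish. ∎

For $j\le m$ let $z_j=s_j-x_j$ and $y_j=s_j+x_j$, and put $z_{m+1}=y_m-b_{m+1}$. At a strictly feasible point, (3.2) yields
$$z_1=\xi,\qquad y_j=\sqrt{z_j^2+4x_js_j},\qquad z_{j+1}=y_j-b_{j+1}\qquad(j\le m).\tag{3.3}$$
Setting $x_i=s_i=1$ for $i>m$ and $x_js_j=1$ in (3.3) defines the unique strictly feasible point with $xs=\mathbf e$. The Algorithm starts there.

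By (2.2), the driver coordinates stay equal to each other. Let $u$ be their common value of $v_i$, and let $S=\sqrt{n-m}\,|\psi'(u)|$. Then
$$\xi=2K\sqrt{(n-m)\mu}\;u,\qquad u_+=u-\frac\alpha2\psi'(u),\qquad|\Delta z_1|=K\sqrt\mu\,S.\tag{3.4}$$
Every inner iteration has $(1-\theta)\varepsilon/n\le\mu\le1$. Thus (3.1) gives
$$b_{m+1}\le\frac{\sqrt{\varepsilon/n}}{Kn}\le\frac{\sqrt\mu}{Kn\sqrt{1-\theta}}.\tag{3.5}$$

## 4. The analysis of an inner iteration

For $1\le k\le l\le m$ define
$$V_{kl}=\sum_{j=k}^lv_j^2,\qquad P_{kl}=\Big(\sum_{j=k}^lp_j^2\Big)^{1/2},\qquad\pi_{kl}=\prod_{j=k}^l\frac{z_j}{y_j}.$$
Thus $\mu V_{kl}$ is the duality gap of a segment of the chain. Note that $|z_j|<y_j$.

**LEMMA 4.1.** *The search direction satisfies*
$$\sum_{j=k}^l\Delta x_j\Delta s_j=\tfrac14\big[(\Delta z_{l+1})^2-(\Delta z_k)^2\big],\tag{4.1}$$
$$|\Delta z_{l+1}|\le|\pi_{kl}|\,|\Delta z_k|+\sqrt\mu\,P_{kl}.\tag{4.2}$$

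*Proof.* We have $4\Delta x_j\Delta s_j=(\Delta y_j)^2-(\Delta z_j)^2$ and $\Delta y_j=\Delta z_{j+1}$, so the sum in (4.1) telescopes.

The second equation of (2.2) reads $y_j\Delta y_j-z_j\Delta z_j=2\mu v_jp_j$. Put $a_j=z_j/y_j$. Then $\sqrt{1-a_j^2}=2\sqrt\mu\,v_j/y_j$, and so
$$\Delta z_{j+1}=a_j\Delta z_j+\sqrt{1-a_j^2}\,\sqrt\mu\,p_j.$$
Hence $\Delta z_{l+1}=\pi_{kl}\Delta z_k+\sqrt\mu\sum_{j=k}^lg_jp_j$, where $g_j=\sqrt{1-a_j^2}\prod_{j<i\le l}a_i$. Since $\sum_jg_j^2=1-\pi_{kl}^2\le1$, inequality (4.2) follows. ∎

The next lemma is the basis of both lower bounds.

**LEMMA 4.2.** *If $\pi_{kl}^2\le\frac12$, or if $|\Delta z_k|\le\frac12\sqrt\mu\,P_{kl}$, then*
$$(V_{kl})_+\le V_{kl}+\alpha\sum_{j=k}^lv_jp_j+\frac34\alpha^2P_{kl}^2-\frac{\alpha^2(\Delta z_k)^2}{16\mu}.\tag{4.3}$$

*Proof.* In both cases (4.2) implies
$$(\Delta z_{l+1})^2\le\tfrac34(\Delta z_k)^2+3\mu P_{kl}^2.$$
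In the first case this follows from $(a+b)^2\le\frac32a^2+3b^2$. In the second case it follows from $|\Delta z_{l+1}|\le\frac32\sqrt\mu P_{kl}$. Now sum the identity in (2.4) over $j=k,\dots,l$ and use (4.1). ∎

The ratio $b_j/b_{j+1}=\sqrt2$ provides a factor that makes $\pi_{kl}$ small.

**LEMMA 4.3.** *Suppose that $0<\xi\le b_1$ and $\sqrt\mu\,v_l>b_{l+1}$ for some $l\le m$. Then there is an index $j\le l$ with $(z_j/y_j)^2<\frac12$ and $2\sqrt\mu\,v_j>b_j$.*

*Proof.* Since $y_l\ge2\sqrt\mu\,v_l>2b_{l+1}$, there is a least $j\le l$ with $y_j>2b_{j+1}=\sqrt2\,b_j$. We have $|z_j|\le b_j$. For $j=1$ this is assumed, and for $j>1$ it follows from (3.3) and $0<y_{j-1}\le2b_j$. Therefore $z_j^2<\frac12y_j^2$ and $4\mu v_j^2=y_j^2-z_j^2>b_j^2$. ∎

## 5. Complexity of small-update methods

We apply Lemma 4.2 to a segment of bounded length on which $b_j$ is comparable to $\sqrt\mu$. We must first show that the motion of $\xi$ reaches this segment.

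### 5.1. The upper part of the chain

If the products $x_js_j$ are neglected, then (3.3) becomes the iteration of a tent map:
$$T_1(\xi)=\xi,\qquad T_{j+1}(\xi)=|T_j(\xi)|-b_{j+1}.$$
Put $\gamma=\sqrt2-1$. For $j<k$, the map that takes $T_j$ to $T_k$ is 1-Lipschitz. The successive images of $0$ are
$$-b_{j+1},\quad \gamma b_{j+2},\quad -\gamma b_{j+3},\quad -\gamma b_{j+4},\quad\dots,$$
because $\sqrt2\,\gamma-1=-\gamma$. Consequently,
$$|T_j(\xi)|+|T_k(\xi)|\ge\gamma b_k\qquad(j<k).\tag{5.1}$$

**LEMMA 5.1.** *Let $k\le m$ and $b_k\ge40h$. At every strictly feasible point with $2\sqrt{x_js_j}\le h$ for all $j<k$, we have $|z_k-T_k(\xi)|\le2h$.*

*Proof.* Arrange the numbers $|T_j(\xi)|$, $j<k$, in increasing order. For $i\ge2$, consider the indices of the first $i$ of them. The two lowest of these indices are at most $k-i+1$. By (5.1), the $i$th number is therefore at least $\frac\gamma22^{(i-1)/2}b_k$. So, apart from one exceptional index, we have $|T_j|\ge4h$, and the sum of the $1/|T_j|$ over the nonexceptional indices is at most $2/(\gamma^2b_k)$.

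Let $e_j=|z_j-T_j|$. Then $e_1=0$, and (3.3) gives
$$e_{j+1}\le e_j+(y_j-|z_j|),\qquad y_j-|z_j|\le\min\{h,\;h^2/(2|z_j|)\}.$$
If $e_j\le2h$ and $j$ is not exceptional, then $|z_j|\ge\frac12|T_j|$, so the increment is at most $h^2/|T_j|$. By induction,
$$e_j\le h+\frac{2h^2}{\gamma^2b_k}\le2h\qquad\text{for all }j\le k.\qquad∎$$

**LEMMA 5.2.** *Suppose that the hypotheses of Lemma 5.1 hold along a continuous path, and that the values of $\xi$ at its ends differ by $\Lambda$. Then the total variation of $z_k$ along the path is at least $(\Lambda-b_k)/4$.*

*Proof.* Let $Z$ be the finite set of zeros of $T_1,\dots,T_{k-1}$. On each component of $\mathbf R\setminus Z$, the functions $T_1,\dots,T_k$ are affine with slope $\pm1$. Two consecutive points of $Z$ are thus zeros of two different functions $T_j$. By (5.1), they are at least $\gamma b_k$ apart.

Hence every interval of length $\gamma b_k$ contains a subinterval of length $\gamma b_k/2$ on which $T_k$ is affine. Between the first passages of $\xi$ through the two ends of such a subinterval, $z_k$ changes by at least $\gamma b_k/2-4h\ge\gamma b_k/4$, by Lemma 5.1. The path crosses $\lfloor\Lambda/(\gamma b_k)\rfloor$ nonoverlapping intervals of length $\gamma b_k$, and the claim follows. ∎

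### 5.2. The lower bound

Fix an eligible $\psi$, a threshold $\tau\ge1$, and $\vartheta>0$. Let $\theta=\vartheta/\sqrt n$, and consider a run with descent steps. In this subsection, $c$ and $C$ denote positive constants that depend only on $\psi,\tau,\vartheta$ and may change from line to line. We take $n$ large in terms of the same data.

If $\Psi(v)\le\tau$, then all $v_i$ lie in a fixed compact subinterval of $(0,\infty)$. On such an interval $\psi(t)$ is comparable to $(t-1)^2$, so $\|v-\mathbf e\|\le C$. A $\mu$-update multiplies $v$ by $1+O(n^{-1/2})$. Thus $\Psi(v)\le C$ after the update, and hence throughout the run. It follows that there is a constant $C_1\geq 1$ such that all iterates satisfy
$$C_1^{-1}\le v_i\le C_1,\qquad\|p\|\le C_1,\qquad|u-1|\le C_1/\sqrt n.\tag{5.2}$$
In particular $\xi\le b_1$, by (3.4).

**LEMMA 5.3.** *Let $A,\eta>0$. Consider consecutive inner iterations of one outer iteration. Suppose that their step sizes add up to at most $A$ and that they change $u$ by at least $\eta/\sqrt n$. Then their number is at least $c'K^2$, where $c'>0$ depends only on $\psi,\tau,\vartheta,A,\eta$.*

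*Proof.* Put $h=3C_1\sqrt\mu$. By (2.4) and (5.2), we have $2\sqrt{x_js_j}\le h$ on the whole polygonal path through the iterates.

Let $k$ be the largest index with $b_k\ge40h$, and let $l$ be the least index with $b_{l+1}<\sqrt\mu/C_1$. For large $n$, (3.1) and (3.5) give $1\le k\le l\le m$. Moreover, $b_k\le C\sqrt\mu$ and $l-k\le C$.

At each iterate, Lemma 4.3 provides $j\le l$ with $(z_j/y_j)^2<\frac12$ and $b_j<h$. The latter inequality forces $j>k$. Hence $\pi_{kl}^2\le\frac12$, and (4.3) applies.

Sum (4.3) over the given iterations. Since $0<V_{kl}\le C$, $|\sum_{j=k}^lv_jp_j|\le C$, $P_{kl}\le C$, and $\alpha\le1$, we obtain
$$\sum\alpha^2(\Delta z_k)^2\le C(1+A)\mu.\tag{5.3}$$
On the other hand, $\xi$ changes by at least $\eta K\sqrt\mu$, by (3.4). If $\eta K\sqrt\mu\ge2b_k$, then Lemma 5.2 gives
$$\sum\alpha|\Delta z_k|\ge\tfrac18\eta K\sqrt\mu.$$
By (5.3) and the Cauchy–Schwarz inequality, the number of iterations is then at least $\eta^2K^2/(64C(1+A))$. Otherwise $K\le C/\eta$, and the claim holds because there is at least one iteration. ∎

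**THEOREM 5.4.** *Let $\psi$ be eligible, $\tau\ge1$, and $\vartheta>0$. There are constants $c>0$ and $n_0$, depending only on $\psi,\tau,\vartheta$, with the following property. If $\kappa\ge0$, $0<\varepsilon\le1$, $n\ge\max\{n_0,2m\}$, and $\theta=\vartheta/\sqrt n$, then every run of the Algorithm on $\mathrm{LCP}(n,\kappa,\varepsilon)$ with descent steps satisfies*
$$N\ge c\,(1+4\kappa)\sqrt n\,\log\frac n\varepsilon.$$

*Proof.* We may assume that the run terminates, after $R$ outer iterations. Since $(1-\theta)^R<\varepsilon/n$, we have $R\ge L/(2\theta)$.

For an outer iteration, let $u'$ and $u''$ be the values of $u$ at the beginning and at the end of its inner loop. This loop multiplies $\xi$ by $u''/u'$, and $\mu$-updates do not change $\xi$. Over the whole run, $\xi$ is multiplied by $(1-\theta)^{R/2}u$, with $u$ taken at the last iterate. Taking logarithms and using (5.2), we get
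$$2\sum|u''-u'|\ge\sum|\log(u''/u')|\ge\frac{R\theta}2-\frac C{\sqrt n}\ge\frac{R\theta}4.$$
Each term $|u''-u'|$ is at most $C\theta$. Hence at least $cR$ outer iterations satisfy $|u''-u'|\ge4\beta$, where $\beta=\theta/64$.

We claim that each of these outer iterations contains consecutive steps with $\sum\alpha\le C$ that change $u$ by at least $\beta$. This is clear if a single step does so. Assume therefore that every step changes $u$ by less than $\beta$.

By (3.4), each step moves $u$ in the direction of $1$, by at least $c\alpha|u-1|$. A step that passes $1$ ends with $|u-1|<\beta$, and the other steps do not increase $|u-1|$. Therefore $|u''-1|\le\max\{|u'-1|,\beta\}$, which implies $|u'-1|\ge2\beta$.

Take the steps up to the first iterate with $|u-u'|\ge\beta$. Each of them starts on the same side of $1$ as $u'$, with $|u-1|>\beta$. So all of them move $u$ in the same direction, each by at least $c\alpha\beta$. Together they move it by less than $2\beta$. Hence $\sum\alpha\le C$, which proves the claim.

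Lemma 5.3 now gives $N\ge cRK^2$, and the theorem follows. ∎

## 6. Complexity of large-update methods

We say that an eligible kernel function has *quadratic growth term* if
$$\psi(t)=\frac{t^2-1}2+\phi(t),\qquad\phi'\le0\le\phi''.$$
Such a function satisfies $\psi''\ge1$, and hence
$$(t-1)^2\le2\psi(t)\le\psi'(t)^2.\tag{6.1}$$
Furthermore, $\psi'(t)\le t$, the quotient $\psi'(t)/t$ is nondecreasing, and $\psi(t)\le t^2/2$ for $t\ge1$. By (2.1) and (6.1),
$$-t\psi'(t)\ge\tfrac12|\psi'(\tfrac12)|\ge\tfrac14\qquad(0<t\le\tfrac12).\tag{6.2}$$

Fix $\theta,\sigma\in(0,1)$ and $\bar\tau>0$. Let $\tau=\bar\tau n$, and consider a run with $\sigma$-Armijo steps. In this section, $c$ and $C$ depend only on $\theta,\sigma,\bar\tau$, and $n$ is large in terms of these data. The constants do not depend on $\psi$, so the kernel function may vary with $n$.

### 6.1. Bounds during an outer iteration

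Let $\beta=(1-\theta)^{-1/2}$. If $\beta t\le1$, then $\psi(\beta t)\le\psi(t)$. Otherwise
$$\psi(\beta t)\le\tfrac12\beta^2t^2\le\beta^2(1+2\ps(t))\big|_{\ps=\psi}$$
by (6.1); that is, $\psi(\beta t)\le\beta^2(1+2\psi(t))$. Hence $\Psi(v)\le Cn$ after every $\mu$-update, and so throughout the run. Since $n-m\ge n/2$, this gives $u\le C$.

A step that starts with $u\ge1$ ends with $u_+\ge u/2$, because $\psi'(u)\le u$. All other steps, and all $\mu$-updates, increase $u$. Therefore
$$\tfrac12\le u\le C,\qquad\xi\le b_1.\tag{6.3}$$

At every inner iteration, $\|p\|^2\ge2\Psi(v)>2\tau$ by (6.1). By (2.3), the sum of $\alpha\|p\|^2$ over one outer iteration is at most $Cn$. There are at most $CL$ outer iterations, so over the whole run
$$\sum\alpha\Big(1+\frac{\|p\|^2}n\Big)\le CL.\tag{6.4}$$

### 6.2. Decrease of the gap of the chain

Write $V=V_{1m}$ and $P=P_{1m}$, so that $\|p\|^2=S^2+P^2$. Define
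$$B=\sum_{j\le m,\ v_j<1}v_jp_j.$$
This is the rate at which the search direction raises the small products in the chain.

**LEMMA 6.1.** *There is $\eta>0$, depending only on $\theta,\sigma,\bar\tau$, such that the following holds. If $\kappa\ge24/\sigma$ and $m\le\eta n$, then every inner iteration that starts with $V\le\eta n$ satisfies*
$$V_+\le V+\alpha\sum_{j\le m}v_jp_j+C\alpha B-\tfrac1{32}\alpha^2K^2S^2.\tag{6.5}$$

*Proof.* We first check that Lemma 4.2 applies with $k=1$ and $l=m$. If $\sqrt\mu\,v_m>b_{m+1}$, then $\pi_{1m}^2\le\frac12$ by Lemma 4.3. Otherwise $v_m\le C/(Kn)$ by (3.5), and (6.2) gives
$$P\ge p_m\ge cKn\,|\psi'(\tfrac12)|.$$
By (6.3), $|\psi'(u)|\le\max\{C,|\psi'(\frac12)|\}\le C|\psi'(\frac12)|$. Hence $KS\le P/2$ for large $n$. By (3.4), this is the second condition of Lemma 4.2.

In view of (4.3) and (3.4), it remains to show that
$$\tfrac34\alpha^2P^2\le\tfrac1{32}\alpha^2K^2S^2+C\alpha B.\tag{6.6}$$
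This is clear if $K^2S^2\ge24P^2$, so assume the opposite. As $K^2\ge96/\sigma$, we then have $S^2\le\sigma P^2/4$. In particular $P^2>\tau$.

We estimate the decrease of $\Psi$ in three groups of coordinates. By the convexity of $\psi$ and (3.4), the driver contributes at most $\frac12\alpha S^2\le\frac\sigma8\alpha P^2$.

For $j\le m$ with $v_j<1$, convexity in $\log t$ and (2.4) give
$$\psi(v_j)-\psi((v_+)_j)\le v_jp_j\log\Big(1+\frac{\alpha p_j}{2v_j}\Big)\le\frac\sigma8\alpha p_j^2+Cv_jp_j.$$
Here we used $\log(1+r)\le\frac\sigma4r+C$ for $r\ge0$.

Let $D$ be the contribution of the indices $j\le m$ with $v_j\ge1$. Then (2.3) implies
$$\tfrac\sigma4\,\alpha P^2\le CB+D.\tag{6.7}$$

We use (6.7) twice. First, $D\le V/2$ and $B\le\sqrt m\,P$. Together with $P^2>\tau$, these give
$$\alpha\le C\Big(\sqrt{\frac m\tau}+\frac V\tau\Big)\le C\sqrt\eta.$$

Second, for $v_j\ge1$, convexity, the bound $\psi'(v_j)\le v_j$, and (2.4) give
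$$\psi(v_j)-\psi((v_+)_j)\le\big[v_j^2-(v_+)_j^2\big]^+\le\alpha v_j^2+\frac{\alpha^2}\mu[-\Delta x_j\Delta s_j]^+.$$
By (4.1), the sum of the $\Delta x_j\Delta s_j$ over the chain is at least $-\mu K^2S^2/4$. By (2.4), its positive terms add up to at most $\mu P^2/4$. Therefore
$$D\le\alpha V+\tfrac14\alpha^2(K^2S^2+P^2)\le\alpha V+7\alpha^2P^2\le C\sqrt\eta\,\alpha P^2.$$
For small $\eta$, (6.7) now yields $\alpha P^2\le CB$, which proves (6.6). ∎

### 6.3. The lower bound

**THEOREM 6.2.** *Let $\theta,\sigma\in(0,1)$ and $\bar\tau>0$. There are constants $c,C_0>0$, depending only on $\theta,\sigma,\bar\tau$, with the following property. Let $\psi$ be eligible with quadratic growth term, and let $\kappa\ge24/\sigma$, $0<\varepsilon\le1$, $n\ge C_0m^3$, and $\tau=\bar\tau n$. Then every run of the Algorithm on $\mathrm{LCP}(n,\kappa,\varepsilon)$ with $\sigma$-Armijo steps satisfies*
$$N\ge c\,(1+4\kappa)\,\frac{\sqrt\nu}{\rho(\frac12\sqrt\nu)}\,\log\frac n\varepsilon,\qquad\text{where }\nu=\frac nm.$$

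*Proof.* We follow the quantity $\Gamma=V/u^2$. It equals $m$ at the start, and $\mu$-updates do not change it.

Consider an inner iteration that starts with $V\le\eta n$, and put $\lambda=-\psi'(u)/u\ge-1$. If $v_j\ge u$, then $v_jp_j\le\lambda v_j^2$, since $\psi'(t)/t$ is nondecreasing. If $v_j<u$, then $v_jp_j\le\lambda v_j^2+[v_jp_j]^++u^2$. Hence (6.5) and (6.3) give
$$V_+\le(1+\alpha\lambda)V+C\alpha(B+m)-\tfrac1{32}\alpha^2K^2S^2.$$
By (3.4),
$$u_+^2=u^2\big(1+\tfrac12\alpha\lambda\big)^2\ge u^2(1+\alpha\lambda),\qquad\alpha S=2\sqrt{n-m}\,|u_+-u|.$$
Dividing by $u_+^2$ and using (6.3), we obtain
$$\Gamma_+\le\Gamma+C\alpha(B+m)-cK^2n\Big(\log\frac{\xi_+}\xi\Big)^2.\tag{6.8}$$

Next we bound $B$. Let $r=\rho(\frac12\sqrt\nu)$, so that $-\psi'(r)=\sqrt\nu$, and put $\omega=r\sqrt\nu$. If $r\le t<1$, then $-t\psi'(t)\le\omega$ by (2.1). If $t<r$, then $-\psi'(t)>\sqrt\nu$, and so $-t\psi'(t)\le\omega\,\psi'(t)^2/\nu$. Therefore
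$$B\le\omega\Big(m+\frac{P^2}\nu\Big)=m\omega\Big(1+\frac{P^2}n\Big).$$
We also have $\frac14\le\omega\le\sqrt\nu$. The lower estimate follows from (6.2) when $r\le\frac12$ and is obvious otherwise. With (6.4) this gives, over the whole run,
$$\sum\alpha(B+m)\le Cm\omega L.\tag{6.9}$$

We now show that the condition $V\le\eta n$ always holds. As long as it has held at all previous inner iterations, (6.8), (6.9), and $L\le m$ give
$$V=u^2\Gamma\le Cm\omega L\le C\sqrt n\,m^{3/2}.$$
For large $C_0$ the last expression is at most $\eta n$, and also $m\le\eta n$. By induction, (6.8) holds at every inner iteration.

Summing (6.8) and using $\Gamma>0$, we find
$$K^2n\sum\Big(\log\frac{\xi_+}\xi\Big)^2\le Cm\omega L.$$
If the run terminates, then it multiplies $\xi$ by at most $C\sqrt{\varepsilon/n}$, by (3.4) and (6.3). Thus
$$\sum\Big|\log\frac{\xi_+}\xi\Big|\ge\frac L2-C\ge\frac L4.$$
The Cauchy–Schwarz inequality now gives
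$$N\ge c\,\frac{K^2nL}{m\omega}=c\,K^2\,\frac{\sqrt\nu}r\,L.\qquad∎$$

## 7. Iteration bounds for specific kernel functions

For each of the ten kernel functions in [7, Table 1], with fixed parameters, the small-update method with the default step takes $O((1+2\kappa)\sqrt n\log\frac n\varepsilon)$ iterations [7, Table 2]. Theorem 5.4 shows that, for large $n\ge2m$, no descent rule improves this bound by more than a constant factor.

The first seven of these functions have quadratic growth term. They are listed in Table 1, where $q>1$ is a parameter. For $0<t\le1$, the values $-\psi_i'(t)$, $i=1,\dots,7$, are at most
$$t^{-1},\quad t^{-q},\quad2t^{-2},\quad t^{-3},\quad e^{3/t},\quad e^{1/t},\quad t^{-q},$$
respectively. At $t=r=\rho(\frac12\sqrt\nu)$ we have $-\psi_i'(t)=\sqrt\nu$, so these estimates bound $r$ from above. Theorem 6.2 then gives the third column of the table.

TABLE 1. *Large-update methods under the hypotheses of Theorem 6.2. Each bound is to be multiplied by $(1+2\kappa)\log\frac n\varepsilon$, and $\nu=n/m$.*

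| $i$ | Kernel function $\psi_i(t)$ | Lower bound | Upper bound [7] |
|---|---|---|---|
| 1 | $\frac{t^2-1}2-\log t$ | $\Omega(\nu)$ | $O(n)$ |
| 2 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1)$ | $\Omega(\nu^{\frac{q+1}{2q}})$ | $O(qn^{\frac{q+1}{2q}})$ |
| 3 | $\frac{t^2-1}2+\frac{(e-1)^2}{e(e^t-1)}-\frac{e-1}e$ | $\Omega(\nu^{3/4})$ | $O(n^{3/4})$ |
| 4 | $\frac12(t-\frac1t)^2$ | $\Omega(\nu^{2/3})$ | $O(n^{2/3})$ |
| 5 | $\frac{t^2-1}2+e^{1/t-1}-1$ | $\Omega(\sqrt\nu\log\nu)$ | $O(\sqrt n\log^2n)$ |
| 6 | $\frac{t^2-1}2-\int_1^te^{1/\zeta-1}d\zeta$ | $\Omega(\sqrt\nu\log\nu)$ | $O(\sqrt n\log^2n)$ |
| 7 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ | $\Omega(\nu^{\frac{q+1}{2q}})$ | $O(qn^{\frac{q+1}{2q}})$ |

The exponents of $\kappa$ and $n$ agree in every row. Since the problem does not depend on the kernel function, the methods can also be compared on a single input.

**COROLLARY 7.1.** *Fix $\theta,\sigma\in(0,1)$ and $\bar\tau>0$, and let $\kappa=24/\sigma$ and $\varepsilon=1/n$. As $n\to\infty$, the following hold on $\mathrm{LCP}(n,\kappa,\varepsilon)$.*

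1. *The large-update method with $\psi_1$ and any $\sigma$-Armijo steps takes $\Omega(n)$ iterations.*
2. *The small-update method with $\psi_1$ and the default step takes $O(\sqrt n\log n)$ iterations.*
3. *The large-update method with $\psi_7$, $q=\frac12\log n$, and the default step takes $O(\sqrt n\log^2n)$ iterations.*

*Proof.* Here $m=\Theta(\log n)$ and $L=2\log n$, so the first statement is row 1 of Table 1. The other two follow from Lemma 3.1 and [7, Table 2]. ∎

## 8. Concluding remarks

The results can be summarized as follows.

* The small-update bound of Lesaja and Roos is attained in $n$, $\kappa$, and $\varepsilon$ simultaneously, for all large $n\ge2m$. No fixed eligible kernel function and no descent rule can give this method the square-root dependence on $\kappa$ found in [8].
* Under the hypotheses of Theorem 6.2, their large-update bounds for $\psi_1,\dots,\psi_7$ have the correct exponents. On these problems, replacing the logarithmic kernel function reduces the actual number of iterations by a power of $n$.

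These are lower bounds for the method, not for the problem. The problem (3.2) can be solved by substitution. It also becomes monotone when its last $n-m$ rows are multiplied by $K^2$, a rescaling of the kind studied by E.-Nagy and Végh [5].

The large-update result is less complete than the small-update result. It loses logarithmic factors. It does not cover $\kappa<24/\sigma$, and in particular monotone problems. Nor does it cover kernel functions with slower growth, or exact line search steps that violate (2.3). We do not know whether the same lower bounds hold in these cases.
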